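\documentclass[onecolumn,a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bbm,mathtools}
\usepackage[margin=2cm,a4paper]{geometry}
\usepackage[colorlinks]{hyperref}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\def\tr{{\rm Tr}}
\def\id{\mathbbm{1}}
\def\E{\mathbb{E}}
\def\cD{\mathcal{D}}
\def\cN{\mathcal{N}}
\def\defeq{\coloneqq}
\def\dd{\mathrm{d}}
\def\Ih{I_{\rm h}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{The Quantum Capacity of the Depolarizing Channel\\ in the Limit of Large Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the unassisted quantum capacity of the $d$-dimensional depolarizing channel at every noise level, up to an additive error that vanishes as $d\to\infty$.
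If the input is replaced by the maximally mixed state with probability $\lambda<\frac12$, the capacity is $(1-2\lambda)\ln d+\gamma(\lambda)+o(1)$ nats, where $\gamma$ is an explicit maximum over one real variable.
The error is polynomially small in $d$ for each fixed $\lambda$.
In this limit the single-letter coherent information is optimal throughout, while the hashing rate is optimal precisely for $\lambda\leq 0.3178\ldots$.
The converse comes from replacing two pairs of noncommuting states by pairs of classical distributions.
The same method shows that the capacity of every Pauli channel with total error probability $p\leq\frac1{32}$ exceeds its hashing rate by at most $2^{-1/(10p)}$, whatever the dimension.
Some such error term is necessary.
We construct Pauli channels with error probability at most $p$, in a dimension growing with $1/p$, whose capacity exceeds the single-letter coherent information by at least $\exp(-O(p^{-1}\ln^2 p))$.
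The recent exact single-letter formula for low-noise channels therefore cannot hold in a neighborhood of the identity whose size is independent of the dimension.
\end{abstract}

\section{Introduction}
The depolarizing channel is the standard test case for converse bounds in quantum communication.
It is as symmetric as a channel can be, and random hashing gives it a simple achievable rate~\cite{bdsw}.
Yet degenerate codes can beat that rate~\cite{dss}, and the general capacity formula~\cite{lloyd,shor,devetak} involves an optimization over arbitrarily many channel uses.
Deciding how much these codes can gain is the main difficulty.

One way to obtain a tractable converse is to turn the quantum problem into a classical one.
Following the classical work of Polyanskiy, Poor, and Verd\'u~\cite{ppv}, Renes~\cite{renes} proved a minimax converse for codes assisted by positive partial transpose (PPT) operations; see also~\cite{tbr}.
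For the dephasing, erasure, and depolarizing channels he evaluated it by converting a pair of commuting states into a pair of distributions.
For depolarization the result is far from the hashing rate, and it is now known not to be tight even with PPT assistance~\cite{barber}.
Renes also discussed a bound for unassisted codes, modeled on the coherent information.
He observed that symmetry no longer simplifies that bound, and that this is to be expected, since the capacity is not single-letter in general.

The unassisted problem was recently solved at very low noise.
Bhalerao et al.~\cite{bhalerao} and Mao and Fang~\cite{maofang} proved that the capacity equals the single-letter coherent information in a neighborhood of the identity channel, and the latter also found the second-order coding rate.
For the qubit depolarizing channel, hashing is optimal up to an error probability of $0.0444$~\cite{bhalerao}.
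These neighborhoods shrink with the input dimension $d$.
The radius in~\cite{maofang} is $10^{-5}/d$ for general channels, and is asymptotic to $1/d$ for depolarization.
Much less is known when the noise is held fixed and $d$ grows.
Bounds from approximate degradability~\cite{sutter,lls} carry dimension-dependent factors.
The flagged-extension bound of Fanizza, Kianvash, and Giovannetti~\cite{fkg} exceeds the hashing rate by an amount that does not vanish with $d$.

In this paper we close that gap in the limit $d\to\infty$.
Let $\lambda$ be the probability that the input is replaced by the maximally mixed state.
We show that, up to an error which vanishes uniformly in $\lambda$, the capacity is the coherent information of a state that is maximally mixed on a subspace of a single input.
There is a transition at the root $\lambda_c\approx0.3178$ of $1-2\lambda+\lambda\ln\lambda$.
Below it the best subspace is the whole input space, and the gain over hashing decays polynomially in $d$.
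Between $\lambda_c$ and $\frac12$ the best subspace fills a fixed fraction of the input space, and beats hashing by a constant.
We do not prove exact equality at finite $d$.

We then consider arbitrary Pauli channels, including correlated noise on any number of qubits.
If the total error probability is $p\leq\frac1{32}$, no code beats the hashing rate by more than $2^{-1/(10p)}$.
On the other hand, a gain of $\exp(-O(p^{-1}\ln^2p))$ does occur in high dimension.
Thus the largest possible superadditivity of low-noise Pauli channels is exponentially small in $1/p$, up to logarithmic factors in the exponent, but it is not zero.

Our converse begins with the chain rule that Devetak and Shor~\cite{devetakshor} used for degradable channels.
This leaves one channel use together with a reference system of unbounded size, much as in the potential capacities of Winter and Yang~\cite{winteryang}.
Mao and Fang apply this bound, and a refinement of it, to the qubit depolarizing channel at high noise~\cite[Appendix A]{maofang}.
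Our contribution is to control the unbounded reference analytically in every dimension.
As in~\cite{renes}, we do so by passing from pairs of states to pairs of distributions.
The states no longer commute, but an integral formula of Frenkel~\cite{frenkel} makes the passage exact for the entropies we need.

Section~\ref{sec:setup} fixes notation and collects two facts about hypothesis testing.
The converse bound and its classical variables appear in Sec.~\ref{sec:converse}.
Sec.~\ref{sec:depol} treats depolarization, Theorems~\ref{thm:limit} and~\ref{thm:hashing}, and Sec.~\ref{sec:pauli} treats general Pauli channels, Theorem~\ref{thm:pauli}.
The superadditive example is Theorem~\ref{thm:example} in Sec.~\ref{sec:example}.
We end with a discussion of what remains open.

\section{Mathematical Setup}
\label{sec:setup}

\subsection{States and Channels}
All systems are finite-dimensional, and entropies are measured in nats.
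We write $S$ for the von Neumann entropy, $H$ for the Shannon entropy, $h$ for the binary entropy, and $D(\cdot\|\cdot)$ for the relative entropy.
The channel input $A$ has dimension $d\geq2$ and maximally mixed state $\pi$.
An isometric dilation $A\to BE$ of a channel $\cN$ defines the complementary channel $\cN^c$ from $A$ to $E$.
The coherent information is $I_c(\rho,\cN)=S(\cN(\rho))-S(\cN^c(\rho))$, and its maximum over $\rho$ is $Q^{(1)}(\cN)$.

Let $\{W_a\}_{a\in G}$ be the generalized Pauli operators on $A$, which may be a single qudit or a product of several.
Here $G$ is an abelian group of order $d^2$, $W_0=\id$, $W_aW_b\propto W_{a+b}$, and $\tr[W_a]=0$ for $a\neq0$.
Averaging $W_aXW_a^*$ over $a$ gives $\tr[X]\pi$.
A distribution $P$ on $G$ defines a Pauli channel, whose error probability $p$ and hashing rate $\Ih$ are given by
\begin{align}
\cN(X)=\sum_aP(a)W_aXW_a^*,\qquad p=1-P(0),\qquad \Ih=I_c(\pi,\cN)=\ln d-H(P).
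\end{align}
The depolarizing channel $\cD_\lambda(X)=(1-\lambda)X+\lambda\tr[X]\pi$ is a Pauli channel with $p=\lambda(1-d^{-2})$.

\subsection{Hypothesis testing}
For states $\rho,\sigma$ and $u\geq0$, define the optimal weighted error
\begin{align}
\label{eq:ell}
\ell(u)\defeq\min_{0\leq T\leq\id}\big\{u\,\tr[\rho(\id-T)]+\tr[\sigma T]\big\}=u-\tr[(u\rho-\sigma)_+].
\end{align}
For $0<t<1$, the Holevo quantity of the pair is $\chi_t\defeq S((1-t)\rho+t\sigma)-(1-t)S(\rho)-tS(\sigma)$.
We will express it using the functions
\begin{align}
\eta_t(y)\defeq(1-t)\ln\frac{1-t+ty}{1-t}+ty\ln\frac{1-t+ty}{ty},\qquad
g_t(y)\defeq-\eta_t''(y)=\frac{t(1-t)}{y(1-t+ty)}.
\end{align}
Note that $\eta_t(0)=0$, $\eta_t(1)=h(t)$, $\eta_t'(1)=t\ln\frac1t$, and $\eta_t'(y)\to0$ as $y\to\infty$.
In particular, $\eta_t(y)=\int_0^\infty\min(u,y)g_t(u)\,\dd u$.

Frenkel~\cite{frenkel} proved that all positive semidefinite $\rho,\sigma$ satisfy
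\begin{align}
\label{eq:frenkel}
D(\rho\|\sigma)=\tr[\rho-\sigma]+\int_{-\infty}^\infty\frac{\tr[((1-x)\rho+x\sigma)_-]}{|x|(x-1)^2}\,\dd x,
\end{align}
where $X_-\geq0$ is the negative part of $X$.
It follows that any pair of states has a classical model.
This consequence also underlies the quantum $f$-divergences studied in~\cite{hirchetomamichel,layercake}.

\begin{lemma}
\label{lem:model}
For any states $\rho,\sigma$ there is a random variable $Y\geq0$ with $\E Y\leq1$ such that $\ell(u)=\E\min(u,Y)$ for all $u\geq0$. It satisfies $D(\rho\|\sigma)=-\E\ln Y$ and
\begin{align}
\label{eq:equivocation}
h(t)-\chi_t=\E\,\eta_t(Y)=\int_0^\infty\ell(u)g_t(u)\,\dd u\qquad(0<t<1).
\end{align}
\end{lemma}
\begin{proof}
The function $\ell$ is a minimum of affine functions with slopes in $[0,1]$, and $0\leq\ell(u)\leq\min(u,1)$.
Its right derivative is therefore the tail function $\Pr[Y>u]$ of a nonnegative random variable.
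This gives $\ell(u)=\E\min(u,Y)$ and $\E Y\leq1$.

Let $\mathsf P$ be the law of $Y$.
Let $\mathsf Q(\dd y)=y\,\mathsf P(\dd y)$, with the remaining mass $1-\E Y$ placed on an extra point.
The pair $(\mathsf P,\mathsf Q)$ has the same function $\ell$ as $(\rho,\sigma)$.
By \eqref{eq:ell}, every real linear combination of $\rho$ and $\sigma$ then has a negative part of the same weight as the corresponding combination of $\mathsf P$ and $\mathsf Q$.
Formula \eqref{eq:frenkel} also holds for distributions, by integrating its scalar case.
Hence the relative entropy between any two mixtures of $\rho$ and $\sigma$ equals that between the corresponding mixtures of $\mathsf P$ and $\mathsf Q$.

This covers $D(\rho\|\sigma)$.
It also covers $\chi_t=(1-t)D(\rho\|\bar\rho)+tD(\sigma\|\bar\rho)$, where $\bar\rho=(1-t)\rho+t\sigma$.
For $(\mathsf P,\mathsf Q)$ the stated formulas follow by direct substitution.
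\end{proof}

We call $Y$ the \emph{likelihood ratio} of $(\rho,\sigma)$.
A different classical variable is due to Nussbaum and Szko\l{}a~\cite{ns}.
Given spectral decompositions $\rho=\sum_ir_i\proj{a_i}$ and $\sigma=\sum_jq_j\proj{b_j}$, let $Z=q_j/r_i$ with probability $r_i|\langle a_i|b_j\rangle|^2$.
A test constructed by Li~\cite{li} relates the tails of the two variables.

\begin{lemma}
\label{lem:li}
For all $u,v>0$, $\Pr[Y\geq u]\leq\Pr[Z>v]+v/u$.
\end{lemma}
\begin{proof}
List the nonzero $r_i$ in increasing order.
Let $\Pi_i$ project onto the eigenvectors of $\sigma$ with eigenvalue at most $vr_i$, and let $T$ project onto the span of the vectors $\Pi_i\ket{a_i}$.
Then $\tr[\rho(\id-T)]\leq\sum_ir_i\|(\id-\Pi_i)\ket{a_i}\|^2=\Pr[Z>v]$.
The ranges of the $\Pi_i$ are nested.
Gram--Schmidt therefore yields an orthonormal basis of the range of $T$ whose $i$th member, if present, lies in the range of $\Pi_i$.
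Thus $\tr[\sigma T]\leq\sum_ivr_i=v$, and $u\Pr[Y\geq u]\leq\ell(u)\leq u\Pr[Z>v]+v$.
\end{proof}

\section{Converse bound}
\label{sec:converse}

\subsection{Coding scenario}
In an unassisted code, Alice prepares a state of an $M$-dimensional system and $n$ channel inputs, and sends the inputs through $\cN^{\otimes n}$.
Bob then decodes, with the aim of sharing a maximally entangled state of dimension $M$ with her.
The quantum capacity $Q(\cN)$ is the supremum of the rates $\frac1n\ln M$ at which the fidelity can tend to one.
By the coding theorem~\cite{lloyd,shor,devetak},
\begin{align}
Q(\cN)=\sup_n\tfrac1nQ^{(1)}(\cN^{\otimes n}).
\end{align}

\subsection{Reduction to one channel use}
Consider a pure state $\psi_{RR'A}$, where the dimensions of $R$ and $R'$ are arbitrary.
Write $\rho=\psi_{RA}$ and $\rho'=\psi_{R'A}$, and define
\begin{align}
\Delta(\psi)\defeq S(\cN(\rho))-S(\cN(\rho')),
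\end{align}
with $\cN$ acting on $A$.
If $R$ is trivial, then $\Delta(\psi)=I_c(\rho,\cN)$.

\begin{proposition}
\label{prop:chain}
Every channel satisfies $Q(\cN)\leq\sup_\psi\Delta(\psi)$.
\end{proposition}
\begin{proof}
For any input to $n$ uses of the channel,
\begin{align}
S(B^n)-S(E^n)=\sum_{i=1}^n\big[S(R_iB_i)-S(R_iE_i)\big],\qquad R_i=B_1\cdots B_{i-1}E_{i+1}\cdots E_n.
\end{align}
Take the state of $R_iA_i$ before the $i$th channel acts, and purify it with a system $R_i'$.
Then $S(R_iE_i)=S(R_i'B_i)$, so the $i$th term has the form $\Delta(\psi)$.
\end{proof}

\subsection{Two classical variables}
Given $\psi$, set $\tau=\psi_R\otimes\pi$, $\tau'=\psi_{R'}\otimes\pi$, and $D_0=D(\rho\|\tau)$.
Since $\psi$ is pure, $S(\rho)=S(\psi_{R'})$ and $S(\rho')=S(\psi_R)$.
Consequently
\begin{align}
\label{eq:duality}
S(\rho)-S(\rho')=\ln d-D_0,\qquad D(\rho'\|\tau')=2\ln d-D_0.
\end{align}
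Let $Y$ be the likelihood ratio of $(\rho,\tau)$ and $Y'$ that of $(\rho',\tau')$.
The following constraints are all we will use about these variables.
None of them involves the size of the references.

\begin{lemma}
\label{lem:constraints}
The variables $Y$ and $Y'$ are at least $d^{-2}$, have mean at most one, and satisfy
\begin{align}
&D_0=-\E\ln Y=\E\ln(d^2Y'),\label{eq:meanconstraint}\\
&\Pr[Y'\geq d^{-1/3}]\leq\Pr[Y<d^{-1}]+2d^{-1/3}.\label{eq:tailconstraint}
\end{align}
\end{lemma}
\begin{proof}
We have $d^2\tau=\sum_aW_a\rho W_a^*\geq\rho$.
Thus $\ell(u)=u$ for $u\leq d^{-2}$, which means $Y\geq d^{-2}$, and the same holds for $Y'$.
The bound on the means and \eqref{eq:meanconstraint} follow from Lemma~\ref{lem:model} and \eqref{eq:duality}.

For \eqref{eq:tailconstraint}, measure the commuting observables $\psi_R$ and $\psi_{R'}$ in the state $\psi$, and call the outcomes $x$ and $x'$.
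By the Schmidt decomposition across $RA:R'$, the Nussbaum--Szko\l{}a variable $Z$ of $(\rho,\tau)$ has the law of $x/(dx')$.
Likewise the variable $Z'$ of $(\rho',\tau')$ has the law of $x'/(dx)$.
Hence $Z'$ is distributed as $1/(d^2Z)$.
Applying Lemma~\ref{lem:li} to each pair gives
\begin{align}
\Pr[Y'\geq d^{-1/3}]&\leq\Pr[Z'>d^{-2/3}]+d^{-1/3}=\Pr[Z<d^{-4/3}]+d^{-1/3},\\
\Pr[Y\geq d^{-1}]&\leq\Pr[Z>d^{-4/3}]+d^{-1/3}.
\end{align}
The second line says that $\Pr[Z\leq d^{-4/3}]\leq\Pr[Y<d^{-1}]+d^{-1/3}$.
Insert this into the first.
\end{proof}

\section{Depolarization}
\label{sec:depol}

\subsection{The classical optimization}
The channel $\cD_\lambda$ can be obtained from the erasure channel by replacing the erasure flag with $\pi$.
The erasure capacity~\cite{bds} therefore gives, for $0\leq\lambda\leq1$,
\begin{align}
\label{eq:erasure}
Q(\cD_\lambda)\leq\max\{0,L\},\qquad L\defeq(1-2\lambda)\ln d.
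\end{align}
The capacity is zero for $\lambda\geq\frac12$, so fix $0<\lambda<\frac12$ and write $\eta=\eta_\lambda$.
Define
\begin{align}
\label{eq:gamma}
\varphi(y)\defeq(1-2\lambda)\ln y-\eta(y),\qquad\gamma(\lambda)\defeq\max_{0<y\leq1}\varphi(y).
\end{align}

\begin{proposition}
\label{prop:classical}
For the channel $\cD_\lambda$ and every $\psi$,
\begin{align}
\label{eq:classical}
\Delta(\psi)=L+\E\,\varphi(Y)+\E\,\eta(Y').
\end{align}
\end{proposition}
\begin{proof}
The output $\cD_\lambda(\rho)=(1-\lambda)\rho+\lambda\tau$ is a mixture of the pair $(\rho,\tau)$.
By \eqref{eq:equivocation}, its entropy is $(1-\lambda)S(\rho)+\lambda S(\tau)+h(\lambda)-\E\,\eta(Y)$, and likewise for $\rho'$.
Subtract the two expressions, using $S(\tau)-S(\tau')=S(\rho')-S(\rho)$.
By \eqref{eq:duality} the result is $(1-2\lambda)(\ln d-D_0)-\E\,\eta(Y)+\E\,\eta(Y')$.
Finally, $D_0=-\E\ln Y$.
\end{proof}

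Suppose $R$ is trivial and $\rho$ is maximally mixed on a subspace of dimension $k$.
Then $Y=k/d$ and $Y'=1/(kd)$ are constants, and the coherent information is
\begin{align}
\label{eq:rankk}
I_k=L+\varphi(k/d)+\eta(1/(kd)).
\end{align}
In particular, the hashing rate is $\Ih=I_d=L-h(\lambda)+\eta(d^{-2})$.

We need some elementary properties of $\eta$ and $\varphi$.
With $x=\lambda y/(1-\lambda)\leq y$,
\begin{align}
\eta(y)=(1-\lambda)\big[\ln(1+x)+x\ln(1+\tfrac1x)\big],\qquad y\eta'(y)=(1-\lambda)\,x\ln(1+\tfrac1x).
\end{align}
Thus $\eta$ is increasing and concave, and $y\eta'(y)$ increases strictly from $0$ to $1-\lambda$.
Moreover,
\begin{align}
\label{eq:etabounds}
\eta'(y)\leq\tfrac1y,\qquad\eta(y)\leq1+\ln(1+y),\qquad\eta(y)\leq y+y\ln(1+\tfrac1y).
\end{align}

Since $y\varphi'(y)=1-2\lambda-y\eta'(y)$ is strictly decreasing, $\varphi$ rises to a single maximum on $(0,\infty)$ and then falls.
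The position of this maximum relative to $y=1$ is decided by the sign of
\begin{align}
s\defeq\varphi'(1)=1-2\lambda+\lambda\ln\lambda.
\end{align}
This is a decreasing function of $\lambda$, with a unique root $\lambda_c=0.3178\ldots$ in $(0,\frac12)$.
Let $y_*$ be the maximizer in \eqref{eq:gamma}.
For $\lambda\leq\lambda_c$ we have $y_*=1$ and $\gamma(\lambda)=-h(\lambda)$.
For $\lambda>\lambda_c$ we have $\gamma(\lambda)>-h(\lambda)$ and
\begin{align}
y_*=\frac{1-\lambda}{\lambda z}<1,\qquad\text{where}\quad\frac{\ln(1+z)}z=\frac{1-2\lambda}{1-\lambda}.
\end{align}

When $s>0$, the function $\varphi(y)-s\ln y$ also has a single maximum, by the same argument, and it lies at $y=1$.
When $s\leq0$, $y_*$ maximizes $\varphi$ on all of $(0,\infty)$.
With $s_+=\max\{s,0\}\leq1$, both cases give
\begin{align}
\label{eq:tangent}
\varphi(y)\leq\gamma(\lambda)+s_+\ln y\leq\gamma(\lambda)+s_+(y-1)\qquad(y>0).
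\end{align}

\subsection{The capacity at large dimension}
By \eqref{eq:tangent}, the second term of \eqref{eq:classical} is at most $\gamma(\lambda)$.
The third term is negligible unless $Y'$ is sometimes large.
But by \eqref{eq:tailconstraint} this forces $Y$ to be very small about as often, which costs $L$ in the second term.
This tradeoff gives the main result.

\begin{theorem}
\label{thm:limit}
There is an absolute constant $C$ such that, for all $d\geq2$ and $0<\lambda<\frac12$,
\begin{align}
L+\gamma(\lambda)-C\frac{\ln d}d\;\leq\;Q^{(1)}(\cD_\lambda)\;\leq\;Q(\cD_\lambda)\;\leq\;L+\gamma(\lambda)+C\Big(\frac{\ln d}{d^{1/3}}+\frac1{d^{1-2\lambda}}\Big).
\end{align}
The lower bound is attained by the maximally mixed state on a subspace of dimension $\lceil y_*d\rceil$.
\end{theorem}
\begin{proof}
Let $k=\lceil y_*d\rceil$.
As $\eta$ is increasing and concave with $\eta(0)=0$, we have $\eta(k/d)\leq\eta(y_*)+\eta(1/d)$.
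Then \eqref{eq:rankk} gives $I_k\geq L+\gamma(\lambda)-\eta(1/d)$, and the lower bound follows from \eqref{eq:etabounds}.

For the upper bound, note that $\gamma(\lambda)\geq-h(\lambda)\geq-\ln2$ and $d^{-(1-2\lambda)}=e^{-L}$.
If $L<4$, the claim follows from \eqref{eq:erasure} with $C=e^4$.
Assume then that $L\geq4$.
Fix $\psi$, and let $q=\Pr[Y<d^{-1}]$.

For $y<d^{-1}$ we have $\varphi(y)\leq-L$, while the right-hand side of \eqref{eq:tangent} is at least $-2$.
So \eqref{eq:tangent} improves to $\varphi(y)\leq\gamma(\lambda)+s_+(y-1)-(L-2)\,1[y<d^{-1}]$.
Since $\E Y\leq1$,
\begin{align}
\label{eq:loss}
\E\,\varphi(Y)\leq\gamma(\lambda)-(L-2)q.
\end{align}

Next take the tangent to $\eta$ at $y_1=e^{L-4}\geq1$.
By \eqref{eq:etabounds}, $\eta(y_1)\leq L-2$ and $\eta'(y_1)\leq e^{4-L}$.
Using the tangent for $y\geq d^{-1/3}$, and monotonicity for smaller $y$, we find
\begin{align}
\eta(y)\leq\eta(d^{-1/3})+(L-2)\,1[y\geq d^{-1/3}]+e^{4-L}y.
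\end{align}
Together with \eqref{eq:tailconstraint} and $\E Y'\leq1$, this implies
\begin{align}
\label{eq:gain}
\E\,\eta(Y')\leq\eta(d^{-1/3})+(L-2)(q+2d^{-1/3})+e^{4-L}.
\end{align}

The terms containing $q$ cancel when \eqref{eq:loss} and \eqref{eq:gain} are inserted into \eqref{eq:classical}.
Therefore
\begin{align}
\Delta(\psi)\leq L+\gamma(\lambda)+\eta(d^{-1/3})+2Ld^{-1/3}+e^{4-L}.
\end{align}
Now apply \eqref{eq:etabounds} and Proposition~\ref{prop:chain}.
\end{proof}

The last error term is not small when $\lambda$ is very close to $\frac12$, but there the erasure bound takes over.

\begin{corollary}
\label{cor:uniform}
As $d\to\infty$, $Q(\cD_\lambda)=L+\gamma(\lambda)+O((\ln\ln d)^2/\ln d)$ uniformly in $0<\lambda<\frac12$. Moreover,
\begin{align}
\sup_{0\leq\lambda\leq1}\big[Q(\cD_\lambda)-Q^{(1)}(\cD_\lambda)\big]=O\Big(\frac{(\ln\ln d)^2}{\ln d}\Big).
\end{align}
\end{corollary}
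\begin{proof}
If $L\geq\ln\ln d$, the error in Theorem~\ref{thm:limit} is $O(1/\ln d)$.
Otherwise $1-2\lambda<\ln\ln d/\ln d$, and so
\begin{align}
\gamma(\lambda)\geq\varphi(1/\ln d)\geq-\frac{(\ln\ln d)^2}{\ln d}-\eta(1/\ln d).
\end{align}
In this case combine \eqref{eq:erasure} and \eqref{eq:etabounds} with the lower bound of Theorem~\ref{thm:limit}.
For $\lambda=0$ and for $\lambda\geq\frac12$, the two quantities $Q$ and $Q^{(1)}$ are equal.
\end{proof}

\subsection{The threshold for hashing}
Theorem~\ref{thm:limit} tells us when hashing is optimal in the limit.
Below the threshold, the constraint \eqref{eq:meanconstraint} gives an error exponent that grows without bound as the noise decreases.

\begin{theorem}
\label{thm:hashing}
For fixed $0<\lambda<\frac12$,
\begin{align}
\lim_{d\to\infty}\big[Q(\cD_\lambda)-\Ih\big]=\gamma(\lambda)+h(\lambda),
\end{align}
and this limit is zero if and only if $\lambda\leq\lambda_c$.
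For fixed $0<\lambda<\lambda_c$,
\begin{align}
0\leq Q(\cD_\lambda)-\Ih=O(d^{-\alpha}),\qquad\alpha=\frac{2(1-2\lambda+\lambda\ln\lambda)}{\lambda-\lambda\ln\lambda},
\end{align}
where the implied constant depends on $\lambda$.
\end{theorem}
\begin{proof}
The limit follows from Theorem~\ref{thm:limit} and the expression for $\Ih$ after \eqref{eq:rankk}.

Now let $\lambda<\lambda_c$, so that $s>0$.
Put $b=1-\lambda-s=\lambda-\lambda\ln\lambda>0$, so that $\alpha=2s/b$.
By \eqref{eq:tangent} and \eqref{eq:meanconstraint}, $\E\,\varphi(Y)\leq-h(\lambda)-s\,\E\ln(d^2Y')$.
Hence \eqref{eq:classical} gives
\begin{align}
\Delta(\psi)\leq\Ih+\E\,\zeta(Y'),\qquad\zeta(y)\defeq\eta(y)-\eta(d^{-2})-s\ln(d^2y).
\end{align}

Let $y_0$ solve $y_0\eta'(y_0)=s$.
It does not depend on $d$, so we may assume $d^{-2}\leq y_0$.
On $[d^{-2},y_0]$ the function $\zeta$ decreases from $\zeta(d^{-2})=0$.
For $y\geq y_0$ we have $y\zeta'(y)\leq b$, and therefore
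\begin{align}
\zeta(y)\leq\eta(y_0)-s\ln y_0-2s\ln d+b\ln\frac y{y_0}=b\ln\frac y{c\,d^\alpha}\leq\frac{b\,y}{c\,d^\alpha},
\end{align}
where $c>0$ depends only on $\lambda$.
Since $Y'\geq d^{-2}$ and $\E Y'\leq1$, it follows that $\E\,\zeta(Y')\leq b/(cd^\alpha)$.
Proposition~\ref{prop:chain} completes the proof.
\end{proof}

For example, $\alpha\approx3.45$ at $\lambda=0.1$, and $\alpha\approx33$ at $\lambda=0.01$.
At $\lambda=0.4$ the best subspace fills a fraction $y_*\approx0.26$ of the input space, and the limiting gain over hashing is about $0.109$ nats.

\section{Pauli channels at low noise}
\label{sec:pauli}
The output of a general Pauli channel is not a mixture of $\rho$ and $\tau$, so Proposition~\ref{prop:classical} is unavailable.
Nevertheless, Lemma~\ref{lem:model} still lets us compare different ensembles, one value of $u$ at a time.

\begin{theorem}
\label{thm:pauli}
Let $\cN$ be a Pauli channel in any dimension, with error probability $0<p\leq\frac1{32}$. Set
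\begin{align}
c_p=2p\log_2\tfrac1p,\qquad\kappa=\frac{c_p+3p}{1-c_p-4p}.
\end{align}
Then $Q^{(1)}(\cN)=\Ih$, and
\begin{align}
\label{eq:paulibound}
0\leq Q(\cN)-\Ih\leq2\sum_{a\neq0}P(a)\big(6P(a)\big)^{1/\kappa}\leq2^{-1/(10p)}.
\end{align}
\end{theorem}

At $p=0.01$, for instance, the middle expression is below $2\times10^{-8}$ for every $P$.
In the stated range we have $4p\leq c_p\leq\frac{10}{32}$ and $\kappa\leq\frac{13}{18}$.

To prepare the proof, fix $\psi$ and let $\sigma_a=W_a\rho'W_a^*$.
For any distribution $\tilde P$ on $G$, let
\begin{align}
\mathsf H(\tilde P)\defeq H(\tilde P)+S(\rho')-S\Big(\sum_a\tilde P(a)\sigma_a\Big)\geq0.
\end{align}
This is the conditional entropy of $a\sim\tilde P$ given the state $\sigma_a$.
It is concave in $\tilde P$ and invariant under translations of $\tilde P$.
It is therefore largest for the uniform distribution, where \eqref{eq:duality} gives the value $D_0$:
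\begin{align}
\label{eq:uniformmax}
\mathsf H(\tilde P)\leq D_0.
\end{align}
Equation \eqref{eq:duality} also gives
\begin{align}
\label{eq:paulidelta}
\Delta(\psi)=\Ih-D_0+\big[S(\cN(\rho))-S(\rho)\big]+\mathsf H(P).
\end{align}

We bound the last two terms in turn.
Let $P_1(a)=P(a)/p$, for $a\neq0$, be the distribution of the error given that one occurs.
Both bounds use the ratio
\begin{align}
\label{eq:ratio}
\frac{g_p(u)}{g_{1/2}(u)}=\frac{2p(1-p)(1+u)}{1-p+pu},
\end{align}
which increases with $u$ and is at most $4p$ for $u\leq1$.

\begin{lemma}
\label{lem:receiver}
Under the assumptions of Theorem~\ref{thm:pauli}, $S(\cN(\rho))-S(\rho)\leq c_pD_0$.
\end{lemma}
\begin{proof}
Let $\rho_1=\sum_{a\neq0}P_1(a)W_a\rho W_a^*$, and let $\ell$ and $\chi_t$ refer to the pair $(\rho,\rho_1)$.
By \eqref{eq:equivocation},
\begin{align}
\chi_t=\int_0^\infty\big[\min(u,1)-\ell(u)\big]g_t(u)\,\dd u,
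\end{align}
and the integrand is nonnegative.
On $(0,1]$ we have $g_p\leq4p\,g_{1/2}\leq c_pg_{1/2}$.
On $[1,\infty)$ the factor $1-\ell(u)$ is nonincreasing, while the ratio \eqref{eq:ratio} is increasing.
Chebyshev's integral inequality, for the measure $g_{1/2}(u)\,\dd u$, lets us replace the ratio by its average.
Since $\int_1^\infty g_t=t\ln\frac1t$, that average is $c_p$.
Thus $\chi_p\leq c_p\chi_{1/2}$.

Every state $\xi$ on $RA$ with marginal $\psi_R$ satisfies $S(\xi)=S(\tau)-D(\xi\|\tau)$.
Writing $D_1=D(\rho_1\|\tau)$, we obtain $\chi_{1/2}\leq\frac12(D_0+D_1)$ and $S(\rho_1)-S(\rho)=D_0-D_1\geq0$.
As $p\leq c_p/2$, it follows that
\begin{align}
S(\cN(\rho))-S(\rho)=\chi_p+p(D_0-D_1)\leq\tfrac12c_p(D_0+D_1)+\tfrac12c_p(D_0-D_1)=c_pD_0.
\end{align}
\end{proof}

\begin{lemma}
\label{lem:environment}
Under the assumptions of Theorem~\ref{thm:pauli},
\begin{align}
\mathsf H(P)\leq\Big(4p+\frac{1-p}{1+\kappa}\Big)D_0+2\sum_{a\neq0}P(a)\big(6P(a)\big)^{1/\kappa}.
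\end{align}
If $R$ is trivial, then also $\mathsf H(P)\leq(4p+2p\ln\frac1p)D_0$.
\end{lemma}
\begin{proof}
Let $\sigma=\sum_{a\neq0}P_1(a)\sigma_a$, and now let $\ell$ refer to the pair $(\rho',\sigma)$.
The chain rule and \eqref{eq:equivocation} give
\begin{align}
\mathsf H\big((1-t)\delta_0+tP_1\big)=\int_0^\infty\ell(u)g_t(u)\,\dd u+t\,\mathsf H(P_1).
\end{align}
At $t=p$ this is $\mathsf H(P)$, and at $t=\frac12$ it is at most $D_0$ by \eqref{eq:uniformmax}.
Comparing the two on $u\leq1$ by means of \eqref{eq:ratio}, we find
\begin{align}
\label{eq:J}
\mathsf H(P)\leq4pD_0+J,\qquad J\defeq\int_1^\infty\ell(u)g_p(u)\,\dd u.
\end{align}

Suppose first that $R$ is trivial, so that $\rho'$ is pure.
The test $T=\rho'$ and Pinsker's inequality give
\begin{align}
\ell(u)\leq\sum_{a\neq0}P_1(a)\,|\tr[\rho W_a]|^2\leq\|\rho-\pi\|_1^2\leq2D_0.
\end{align}
Then $J\leq2D_0\,p\ln\frac1p$, which proves the second claim.

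For general $R$ we compare $\sigma$ with $K=\sum_{a\neq0}\sigma_a=d^2\tau'-\rho'$.
Define
\begin{align}
\ell_K(w)\defeq\min_{0\leq T\leq\id}\big\{w\,\tr[\rho'(\id-T)]+\tr[KT]\big\}=\E\min(w,d^2Y'-1).
\end{align}
The equality follows by substituting for $K$ and using the definition of $Y'$.
From \eqref{eq:meanconstraint} we then obtain
\begin{align}
\label{eq:ellK}
\int_0^\infty\frac{\ell_K(w)}{(1+w)^2}\,\dd w=\E\ln(d^2Y')=D_0.
\end{align}
For every $\theta>0$ we have $\sigma\leq\theta K+\sum_{a\neq0}(P_1(a)-\theta)_+\sigma_a$.
Using the optimal test for $\ell_K(u/\theta)$ in \eqref{eq:ell} therefore shows that
\begin{align}
\label{eq:compare}
\ell(u)\leq\theta\,\ell_K(u/\theta)+\sum_{a\neq0}(P_1(a)-\theta)_+.
\end{align}

We now let $\theta$ depend on $u$.
Put $r=p/(1-p)\leq\frac1{31}$, so that $g_p(u)=p/(u(1+ru))$.
The function $f(w)=\ln(1+w)-w/(1+w)$ increases from $0$ to $\infty$, with $f'(w)=w/(1+w)^2$.
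Define $w=w(u)$ and $\theta=\theta(u)$ by
\begin{align}
\label{eq:change}
f(w)=(1+\kappa)\ln(1+ru),\qquad\theta=u/w.
\end{align}
Then
\begin{align}
\theta\,g_p(u)\,\dd u=\frac{1-p}w\,\dd\ln(1+ru)=\frac{1-p}{1+\kappa}\,\frac{\dd w}{(1+w)^2}.
\end{align}
By \eqref{eq:ellK}, the first term of \eqref{eq:compare} contributes at most $\frac{1-p}{1+\kappa}D_0$ to $J$.

It remains to bound the second term.
On $1\leq u\leq1/r$, the right-hand side of \eqref{eq:change} is at most $\min\{2u/31,\,2\ln2\}$.
This is at most $f(u)$, because $f$ is increasing and concave on $[1,\infty)$, with $f(1)>\frac2{31}$ and $f(31)>2$.
Hence $w\leq u$ and $\theta\geq1$ on this interval, and the second term vanishes there.

For $x=ru\geq1$, the bound $f(w)\geq\ln(1+w)-1$ gives $w\leq e(1+x)^{1+\kappa}$, and so $\theta\geq1/(2er(1+x)^\kappa)$.
Note that $2erP_1(a)\leq6P(a)$.
The summand for $a$ can thus be nonzero only if $x\geq x_a$, where
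\begin{align}
x_a\defeq\max\big\{1,\,(6P(a))^{-1/\kappa}-1\big\}.
\end{align}
Its contribution to $J$ is at most
\begin{align}
P_1(a)\int_{x_a/r}^\infty g_p(u)\,\dd u=P(a)\ln\Big(1+\frac1{x_a}\Big)\leq\frac{2P(a)}{1+x_a}\leq2P(a)\big(6P(a)\big)^{1/\kappa}.
\end{align}
Summing over $a$ and returning to \eqref{eq:J} proves the first claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pauli}]
The choice of $\kappa$ ensures that $c_p+4p+\frac{1-p}{1+\kappa}=1$.
When Lemmas~\ref{lem:receiver} and~\ref{lem:environment} are inserted into \eqref{eq:paulidelta}, the terms proportional to $D_0$ therefore cancel.
Proposition~\ref{prop:chain} then gives the middle inequality of \eqref{eq:paulibound}.

For the last inequality, $p\leq\frac1{32}$ implies $\kappa\leq4.7\,p\log_2\frac1p$ and $\log_2\frac1{6p}\geq0.48\log_2\frac1p$.
Hence $(6p)^{1/\kappa}\leq2^{-1/(10p)}$, while $2\sum_{a\neq0}P(a)\leq1$.

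Finally, $c_p+4p+2p\ln\frac1p<1$ in the stated range.
The second claim of Lemma~\ref{lem:environment} thus gives $\Delta(\psi)\leq\Ih$ whenever $R$ is trivial, which means that $Q^{(1)}(\cN)=\Ih$.
\end{proof}

\section{A superadditive example}
\label{sec:example}
The error term of Theorem~\ref{thm:pauli} reflects a real effect.
Bhalerao et al.\ showed that a low-noise depolarizing channel is superadditive when paired with an amplitude damping channel of zero capacity~\cite[Proposition 5]{bhalerao}.
Here we find superadditivity among copies of a single low-noise channel.
The code stores a quantum fingerprint~\cite{fingerprint} of a long random bit string in one large register.
Bit flips almost destroy Bob's ability to check the fingerprint, but the environment can check it whenever it obtains the register.

\begin{theorem}
\label{thm:example}
Let $0<p\leq\frac1{32}$, $\delta=p/3$, and $m=\lceil\ln(4/\delta)/(4\delta)\rceil$.
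For every power of two $N\geq\delta^{-4m}$, there is a Pauli channel $\cN$ of dimension $2N$ and error probability at most $p$ with
\begin{align}
Q(\cN)\geq Q^{(1)}(\cN)+\delta/N.
\end{align}
For the smallest such $N$, the gain $\delta/N$ is $\exp(-O(p^{-1}\ln^2p))$.
\end{theorem}
\begin{proof}
The input consists of a qubit and an $N$-dimensional register.
The qubit suffers a phase flip and then a bit flip, independently and each with probability $\delta$.
The register passes through $\cD_\delta$.
This is a Pauli channel with error probability at most $3\delta=p$, so $Q^{(1)}(\cN)=\Ih$ by Theorem~\ref{thm:pauli}.

In the dilation $\sum_a\sqrt{P(a)}\,W_a\otimes\ket a_E$, the diagonal of the environment state does not depend on the input.
For any input $\rho$ to $n$ uses we therefore have
\begin{align}
\label{eq:twodivergences}
I_c(\rho,\cN^{\otimes n})-n\Ih=D_E-D_B.
\end{align}
Here $D_E$ and $D_B$ are the relative entropies, at the environment and at the receiver, between the outputs of $\rho$ and of the maximally mixed input.
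Neither depends on the choice of dilation.

Take $n=mN$.
Divide the $n$ qubits into $N$ groups of size $m$, with indicator vectors $s_1,\dots,s_N\in\mathbb F_2^n$.
Prepare the qubits in a uniformly random basis state $\ket z$, and the first register in the state
\begin{align}
\ket{f_z}=\frac1{\sqrt N}\sum_{j=1}^N(-1)^{z\cdot s_j}\ket j.
\end{align}
All other registers are maximally mixed.

Bob's qubits hold a uniformly random string $y$, which differs from $z$ by the bit flips.
Given $y$, and before the noise on the register acts, the first register is in the state $\beta\proj{f_y}+(1-\beta)\pi$, where $\beta=(1-2\delta)^{2m}\leq\delta/4$.
Convexity and data processing give
\begin{align}
\label{eq:DB}
D_B\leq\tfrac14\delta\ln N.
\end{align}

Let $\mu$ be the distribution of the phase flip pattern $v\in\mathbb F_2^n$.
The environment of the phase flips holds $\ket{\phi_z}=\sum_v\sqrt{\mu(v)}(-1)^{z\cdot v}\ket v$.
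We may dilate $\cD_\delta$ as a controlled swap with a maximally mixed system.
By measuring the control, the environment obtains the first register with probability $\delta$, and knows when it has done so.
By data processing,
\begin{align}
D_E\geq\delta\,D(\xi\|\mu\otimes\pi)=\delta\big[H(\mu)+\ln N-S(\xi)\big],\qquad\xi=\E_z\,\proj{\phi_z}\otimes\proj{f_z}.
\end{align}

To compute $S(\xi)$, expand
\begin{align}
\ket{\phi_z}\ket{f_z}=\sum_w(-1)^{z\cdot w}\ket{\xi_w},\qquad\ket{\xi_w}=\sum_j\sqrt{\mu(w+s_j)/N}\,\ket{w+s_j}\ket j.
\end{align}
The vectors $\ket{\xi_w}$ are mutually orthogonal, and averaging over $z$ gives $\xi=\sum_w\proj{\xi_w}$.
The spectrum of $\xi$ is thus the distribution of $v+s_J$, where $v\sim\mu$ and $J$ is independent and uniform.
Consequently,
\begin{align}
S(\xi)-H(\mu)=I(J:v+s_J)\leq\max_jD\big(\mu(\cdot+s_j)\,\|\,\mu\big)=m(1-2\delta)\ln\frac{1-\delta}\delta\leq\tfrac14\ln N.
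\end{align}
This shows that $D_E\geq\frac34\delta\ln N$.

By \eqref{eq:twodivergences} and \eqref{eq:DB}, the gain per channel use is at least $\delta\ln N/(2mN)\geq\delta/N$.
The smallest admissible $N$ is at most $2\delta^{-4m}$, which gives the last statement.
\end{proof}

Choosing $p$ as a function of $N$, we see that when $d$ is a large power of two there is a channel with $Q>Q^{(1)}$ within diamond distance $O((\ln\ln d)^2/\ln d)$ of the identity.
The neighborhoods in~\cite{bhalerao,maofang} must therefore shrink with the dimension, even if only Pauli channels are considered.

\section{Discussion}
We have found the quantum capacity of the depolarizing channel in the limit of large dimension, and bounded the advantage of arbitrary codes over hashing for low-noise Pauli channels in any dimension.
The symmetry of the channel is never used to restrict the code, which is the step that fails in the unassisted bound of~\cite{renes}.
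Instead it shows that the two outputs in Proposition~\ref{prop:chain} each depend on a single pair of states, or can be compared to such a pair.
The optimization over codes then becomes an optimization over two real random variables.
Since the strong converse holds at the quantum capacity of every finite-dimensional channel~\cite{beigi,cheng}, our upper bounds also apply to codes with any fixed nonzero fidelity, in the limit of large blocklength.

The main question left open is whether the error term in Theorem~\ref{thm:hashing} is actually zero.
Hashing could be exactly optimal for the depolarizing channel up to a noise level independent of $d$, rather than the level of order $1/d$ reached in~\cite{maofang}.
Theorem~\ref{thm:example} shows that a proof would need more than Pauli symmetry and small error probability.
The example combines a large register with a qubit whose individual errors are fairly likely, whereas each individual error of $\cD_\lambda$ has probability $\lambda/d^2$.
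We do not know whether some variant of it works for depolarization.

It would also be useful to remove the logarithmic factors that separate the exponents in Theorems~\ref{thm:pauli} and~\ref{thm:example}.
Likewise, the largest diamond distance within which $Q=Q^{(1)}$ always holds is now known to lie between orders $1/d$ and $(\ln\ln d)^2/\ln d$, for $d$ a power of two.
Its true order is unknown.
Finally, our bounds concern the first-order rate.
A finite blocklength version, which would give the dispersion of the depolarizing channel at fixed noise and large dimension, remains to be found.

\end{document}
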